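# Isospectral Products of Correlated Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the inverse problem for correlated Wishart matrices can be solved when every correlation matrix is unknown but has finitely many distinct eigenvalues. We give two triples of correlation matrices of equal size, not related by rescaling or reordering, whose Wishart products have the same limiting eigenvalue density and the same limiting fluctuations of the spectral moments. Three is the least number of matrices for which the density is ambiguous. For three matrices of equal size, an ambiguous example exists exactly when the numbers of distinct eigenvalues are $(q,2q,2q)$ with $q\ge2$. For arbitrarily many matrices of equal size, each with the same prime number $p$ of distinct eigenvalues, one exists exactly when $p=7,11,13$ or $31$. This last result uses the classification of Davenport pairs of polynomials.

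&nbsp;

Correlated Wishart matrices describe data in which the correlations of a system are seen through statistical noise. Burda, Jurkiewicz and Wacław [1] considered a Gaussian matrix with two correlation matrices, $\mathbf C$ for its rows and $\mathbf A$ for its columns. They expressed the spectral moments of the sample covariance matrix through those of $\mathbf C$ and $\mathbf A$, and proposed reading these relations backwards to recover the correlations. They singled out a small number of distinct eigenvalues as an assumption that helps the reconstruction. In this paper we determine how far that assumption can carry it.

We allow $n\ge2$ correlation matrices and define

$$
\mathbf X=\mathbf C_1^{1/2}\,\mathbf Y_1\,\mathbf C_2^{1/2}\cdots\mathbf Y_{n-1}\,\mathbf C_n^{1/2},\qquad \mathbf c=\mathbf X\mathbf X^\dagger. \tag{1}
$$

The $\mathbf C_i$ are positive definite $N\times N$ matrices. The $\mathbf Y_i$ have independent centred Gaussian entries of variance $1/N$. The matrices are either real ($\beta=1$) or complex, with circularly symmetric entries in $\mathbf Y_i$ ($\beta=2$). Unequal sizes are treated later.

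For $n=2$ this is the ensemble of [1]. For $n=3$ it is that ensemble with $\mathbf A$ itself a correlated Wishart matrix, known in telecommunication as the double-scattering channel [2]. Longer products describe successive layers of scatterers [3].

By a **spectrum** we always mean finitely many distinct levels $\lambda_1,\dots,\lambda_p>0$, with positive weights $w_1,\dots,w_p$ summing to one. We call $p$ its **degree**. The generating function of its moments is

$$
M(Z)=\sum_{k\ge1}\frac{M_k}{Z^k}=\sum_{j=1}^p\frac{w_j\lambda_j}{Z-\lambda_j}. \tag{2}
$$

The spectra of the $\mathbf C_i$ are held fixed as $N\to\infty$, up to rounding of the multiplicities. Let $M_i(Z)$ be their generating functions and $M_{ik}$ their moments. Let $Z_i(x)$ be the branch of the inverse of $M_i$ with $Z_i(x)\sim M_{i1}/x$ as $x\to0$.

The dressed moments $m_k=\lim N^{-1}\mathbb E\operatorname{Tr}\mathbf c^k$ have a generating function $x=\sum_k m_kz^{-k}$, whose inverse is

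$$
z(x)=x^{n-1}Z_1(x)\cdots Z_n(x). \tag{3}
$$

For $n=2$ this is the relation of [1]. For general $n$ it is the multiplicativity of Voiculescu's $S$-transform [4], with $S_i=(1+x)/(xZ_i)$ and a factor $1/(1+x)$ for each $\mathbf Y_i$.

Equation (3) solves the **direct problem**. The **inverse problem** is to recover the $n$ spectra from all the $m_k$. We call two $n$-tuples of spectra *isospectral* if they give the same $m_k$. One can always permute the spectra, or rescale them by positive factors with product one. We call these changes *trivial*. A tuple is *identifiable* if every $n$-tuple isospectral to it, of any finite degrees, differs from it trivially.

Isospectrality means that the free multiplicative convolutions $\mu_1\boxtimes\cdots\boxtimes\mu_n$ of the two tuples coincide. Some restriction on the measures is clearly needed, since $(\mu_1,\mu_2)$ and $(\mu_1\boxtimes\mu_2,\delta_1)$ have the same convolution. Finite support is a natural one. Chistyakov and Götze [5] and Bercovici and Wang [6] showed that such measures cannot be factorized further, so we are asking whether a product of these prime elements determines its factors.

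Free deconvolution with one known factor is well developed [7,8]. The closest work on unknown factors that we know of is Ying's numerical method for two finitely supported measures from one-parameter families [9]. We know of no earlier example of non-uniqueness with finitely supported factors. Here is one.

**Theorem 1.** *Let $N$ be a multiple of $44$. The triples $(\mathbf C_1,\mathbf C_2,\mathbf C_3)$ and $(\mathbf C'_1,\mathbf C'_2,\mathbf C'_3)$ of Table 1 are isospectral. Moreover, for every fixed $k$ and for $\beta=1$ or $2$, the vector $(\operatorname{Tr}\mathbf c^j-Nm_j)_{j\le k}$ has the same Gaussian limit for the two triples.*

| | levels | $44\times$ weights | $M_{i1}$ | $a_i=M_{i2}/M_{i1}^2$ | $b_i=M_{i3}/M_{i1}^3$ |
|---|---|---|---|---|---|
| $\mathbf C_1$ | 7, 18 | 22, 22 | 25/2 | 1.1936 | 1.5808 |
| $\mathbf C_2$ | 27, 39, 63, 91 | 16, 6, 6, 16 | 625/11 | 1.246784 | 1.76293832704 |
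| $\mathbf C_3$ | 18, 26, 27, 39 | 21, 1, 1, 21 | 625/22 | 1.130624 | 1.39310718976 |
| $\mathbf C'_1$ | 81, 169 | 22, 22 | 125 | 1.123904 | 1.371712 |
| $\mathbf C'_2$ | 3, 6, 7, 9 | 21, 6, 1, 16 | 125/22 | 1.232 | 1.71854848 |
| $\mathbf C'_3$ | 14, 18, 21, 42 | 16, 1, 6, 21 | 625/22 | 1.215104 | 1.6465850368 |

*Table 1. Two isospectral triples. All decimals in this paper are exact. Primes always refer to the second tuple.*

The lowest moments give a quick check. The products of the means agree, and expanding (3) gives, for both triples,

$$
\frac{m_2}{m_1^2}=\sum_i a_i=3.571008,\qquad
\frac{m_3}{m_1^3}=\sum_i b_i+3\sum_{i<j}a_ia_j=17.478799822848.
$$

To explain the agreement to all orders, we translate the inverse problem into a question about a finite group. From (2),

$$
\operatorname{Im}M(Z)=-\operatorname{Im}Z\,\sum_j\frac{w_j\lambda_j}{|Z-\lambda_j|^2}.
$$

Hence the preimage under $M$ of the circle $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ is that same circle. The function $M$ has negative derivative on the real line, simple poles, and a simple zero at infinity. It therefore covers $\hat{\mathbb R}$ exactly $p$ times without branching. Its $2p-2$ critical points, counted with multiplicity, are shared equally between the two half-planes.

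Take any finite collection of spectra, and let $v_1,\dots,v_k$ be all their critical values in the upper half-plane. Choose standard loops around these points, based at $x=0$, whose product is homotopic to $\hat{\mathbb R}$. Continuation along the $l$-th loop gives a permutation $g_l$ of the disjoint union of the fibres $M_i^{-1}(0)$. Put

$$
G=\langle g_1,\dots,g_k\rangle,\qquad \sigma=g_1\cdots g_k .
$$

The fibres are real, so the mirror image of a loop gives the same permutation. Thus $G$ is the full monodromy group of the collection.

Let $H_i\subset G$ be the stabilizer of the point $\infty\in M_i^{-1}(0)$. Each $H=H_i$ has index $p=p_i$ and satisfies

$$
\sigma\text{ acts on }G/H\text{ as one cycle},\qquad
\sum_{l=1}^k\bigl(p-\operatorname{cyc}(g_l)\bigr)=p-1. \tag{4}
$$

Here $\operatorname{cyc}$ counts the cycles on $G/H$, so the sum counts the critical points in one half-plane. We call a subgroup satisfying (4) *admissible*, and write $1_H$ for its indicator function.

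**Theorem 2.** *Form $G$ from a finite collection containing two $n$-tuples of spectra. The tuples are isospectral if and only if $\prod_iM_{i1}=\prod_iM'_{i1}$ and*

$$
\sum_{i=1}^n1_{H_i}(g)=\sum_{i=1}^n1_{H'_i}(g)\qquad\text{for all }g\in G. \tag{5}
$$

*In that case, for $x,y$ near zero,*

$$
\prod_i\bigl(Z_i(x)-Z_i(y)\bigr)=\prod_i\bigl(Z'_i(x)-Z'_i(y)\bigr). \tag{6}
$$

*Two spectra have the same subgroup if and only if one is a rescaling of the other.*

*Proof.* Let $\mathcal S$ be the compact connected Riemann surface covering the $x$-sphere whose sheets are the elements of $G$, permuted by the regular action. Every $Z_i$ continues to a meromorphic function on $\mathcal S$ satisfying $M_i(Z_i)=x$. The covering is unbranched over the real line. For real $y$, transport along the segment from $0$ to $y$ labels the points above $y$ as $(y,g)$, with $g\in G$. Write $Z_i(y)$ for the value at $(y,1)$.

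A pole of $Z_i$ must lie above $x=0$. It occurs at $(0,g)$ exactly when $g\in H_i$, and it is simple. Similarly, for real $y\ne0$, a zero of $Z_i-Z_i(y)$ must lie above $x=y$. By uniqueness of path lifting it occurs at $(y,g)$ exactly when $g\in H_i$, and it too is simple. Consequently

$$
\prod_i\frac{Z_i-Z_i(y)}{Z'_i-Z'_i(y)} \tag{7}
$$

has neither zeros nor poles, and so is constant, if and only if (5) holds. Letting $x\to0$ on the first sheet shows that the constant is $\prod_i M_{i1}/M'_{i1}$.

On $(-\infty,0]$ the function $M_i$ decreases from $0$ to $-1$, so $Z_i(-1)=0$. For $y=-1$ the ratio (7) is therefore $\prod_i Z_i/Z'_i$, and (3) gives the first assertion. Small real $y$ gives (6), which extends analytically. The same argument applied to a single ratio $Z_i/Z'_j$ gives the last assertion. ∎

Every identity (5) between admissible subgroups is realized by positive correlation matrices.

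**Lemma.** *Let $G$ be a finite group with generators $g_1,\dots,g_k$. Every family of admissible subgroups arises from a family of spectra, with the $g_l$ acting on the fibres as they do on the coset spaces.*

*Proof.* Fix $k$ points in the upper half-plane and loops as above. The action on $G/H$ defines a branched covering of the closed half-plane, with infinity included. By (4) it is connected, has one boundary circle, and has Euler characteristic one. So it is a disc. Gluing it to its mirror image gives a sphere with a holomorphic map $M$ of degree $p$.

Choose the coordinate $Z$ on this sphere so that the reflection is complex conjugation and the disc is the lower half-plane. We can also place the point labelled by the coset $H$ at $Z=\infty$, and its transport along $[-1,0]$ at $Z=0$.

Then $M$ is a real rational function which vanishes at infinity and maps the lower half-plane to the upper one. Hence $M=\sum_j c_j/(Z-\lambda_j)$, with real $\lambda_j$ and $c_j>0$. The transported point lies in $(-\infty,\min_j\lambda_j)$, so all $\lambda_j$ are positive. Finally, $M(0)=-1$ says that the weights $w_j=c_j/\lambda_j$ sum to one. ∎

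The monodromy group of these spectra is the quotient of $G$ by a normal subgroup contained in all the given subgroups. This does not affect (5). The condition on the means can always be met by rescaling one spectrum.

The idea of obtaining equal spectra from relations between subgroups is due to Gassmann and Sunada [10]. Relations between indicator functions of subgroups were used by Kani and Rosen [11] for Jacobians. The passage between coverings of a disc and polynomials, used below, is as in Ng and Wang [12]. What we add is that (5) is exactly the condition for the correlations to be ambiguous.

The simplest non-trivial solution of (5) lies in the dihedral group of order $4q$, with $q\ge2$. Take as generators two reflections $s,t$ such that $\sigma=st$ has order $2q$. Let $\zeta=\sigma^q$ be the central rotation, and for a reflection $u$ put $V_u=\{1,\zeta,u,u\zeta\}$.

The subgroups $\langle u\rangle$ and $V_u$ have indices $2q$ and $q$, and both are admissible. Indeed, identify either coset space with $\mathbb Z_p$ so that $\sigma$ is the unit shift. Then $s$ and $t$ act as $j\mapsto a-j$ and $j\mapsto a-1-j$ for some $a$. Together they have two fixed points, so they contain $p-1$ transpositions in all.

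The function

$$
1_{\langle u\rangle}+1_{\langle u\zeta\rangle}-1_{V_u}=1_{\{1\}}-1_{\{\zeta\}} \tag{8}
$$

does not depend on $u$. In particular,

$$
1_{V_s}+1_{\langle t\rangle}+1_{\langle t\zeta\rangle}
=1_{V_t}+1_{\langle s\rangle}+1_{\langle s\zeta\rangle}, \tag{9}
$$

and $V_s\ne V_t$. Table 1 realizes (9) for $q=2$, as verified in Appendix 1. The next theorem shows that it is the smallest example.

**Theorem 3.**

*(a) Isospectral tuples have the same degrees, up to order.*

*(b) Every pair of spectra is identifiable.*

*(c) A non-identifiable triple with given degrees exists if and only if these are $(q,2q,2q)$ in some order, with $q\ge2$. For any triple, the inverse problem has at most two solutions up to trivial changes.*

For (a), evaluate (5) at $\sigma^j$. By (4), the left side is the number of degrees dividing $j$. These numbers, for all $j$, determine the degrees.

Part (b) is elementary, and we include it to show that three factors are needed. Among the four subgroups take one that is maximal under inclusion. By (5) it is covered by the two subgroups on the other side. A group is never the union of two proper subgroups, so it lies in one of them and hence equals it. After cancelling these two, the remaining two are also equal.

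In (c), existence follows from (9) and the Lemma. The rest is proved in Appendix 2.

For longer products the number of solutions can grow exponentially. There are $q$ different groups $V_u$. Take $q=2j$, choose $j$ of them, and replace each chosen $V_u$ by the pair $\langle u\rangle,\langle u\zeta\rangle$. By (8), the sum of the indicators does not depend on the choice. This gives $\binom{2j}{j}$ isospectral tuples of length $n=3j$, no two of which differ trivially.

There are nevertheless broad classes in which the inverse problem has a unique solution for every $n$.

**Theorem 4.** *An $n$-tuple of spectra is identifiable under each of the following conditions.*

*(a) Its degrees are pairwise distinct.*

*(b) The $\sum_i(2p_i-2)$ critical values of the $M_i$ are distinct. For any given degrees, this holds for almost all levels and weights.*

*(c) Each degree is a prime other than $7,11,13,31$.*

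*Conversely, for each $p\in\{7,11,13,31\}$ there is a non-identifiable tuple of $p$ spectra, all of degree $p$.*

The proof is in Appendix 2. Part (c) relies on a theorem of Fried and Feit, and through it on the classification of finite simple groups. For $p=7$, identity (5) expresses the fact that a symmetry of the Fano plane fixes as many points as lines.

Now let $\mathbf C_i$ have size $N_i$, with known limiting ratios $r_i=\lim N_1/N_i\in(0,\infty)$. Let $\mathbf Y_i$ have size $N_i\times N_{i+1}$ and entries of variance $1/N_{i+1}$. Iterating the relation of [1] replaces (3) by

$$
z(x)=\prod_{i=2}^n(r_ix)\,\prod_{i=1}^nZ_i(r_ix).
$$

Apply the proof of Theorem 2 to the functions $M_i/r_i$. The zeros of the $i$-th factor now lie above $x=-1/r_i$, so (5) must hold separately within each class of equal $r_i$. If no three ratios coincide, the argument for Theorem 3(b) shows that the spectra are determined up to rescalings and exchanges between equal ratios. If three ratios coincide, Table 1 can be inserted in those positions, and uniqueness fails.

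The uniqueness results and the existence of counterexamples also hold for free additive convolution of finitely supported measures on $\mathbb R$, with shifts in place of rescalings. Replace $M_i$ by the Cauchy transform, which has the same covering properties. Its inverse has principal part $1/x$ at each point $(0,g)$ with $g\in H_i$, and no other poles. Two sums of $n$ such inverses therefore differ by a constant exactly when (5) holds. The maps built in the Lemma become Cauchy transforms after rescaling $Z$. For an explicit example, replace each level $\lambda$ in Table 1 by $\lambda/M_{i1}$ and its weight $w$ by $w\lambda/M_{i1}$.

One may hope to remove the ambiguity by using the fluctuations of the moments, as in the inference method of [13]. Their limiting law does not remove it. Return to equal sizes, suppose that the $\mathbf C_i$ have exactly the prescribed spectra, and define the formal power series

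$$
\xi(x)=-\sum_{k\ge1}\frac{\operatorname{Tr}\mathbf c^k-Nm_k}{k\,z(x)^k},\qquad
D[Z](x,y)=xy\,\frac{Z(x)-Z(y)}{y-x}. \tag{10}
$$

The first $k$ coefficients of $\xi$ are an invertible linear function of the first $k$ centred traces. We show in Appendix 3 that they have a Gaussian limit, with

$$
\operatorname{Cov}\bigl(\xi(x),\xi(y)\bigr)=\frac2\beta\,\Gamma(x,y),\qquad
\mathbb E\,\xi(x)=\Bigl(\frac12-\frac1\beta\Bigr)\Gamma(x,x), \tag{11}
$$

where

$$
\Gamma=\log\frac{D[Z_1]\cdots D[Z_n]}{D[z]}. \tag{12}
$$

By (6), $\Gamma$ is the same for isospectral tuples. This proves the second part of Theorem 1, including the $1/N$ correction to the mean moments in the real ensemble.

The two ensembles of Theorem 1 are not identical at finite $N$. By the Cauchy–Binet formula, the mean of the second elementary symmetric function of the eigenvalues of $\mathbf c$ is proportional to $\prod_iM_{i1}^2(N-a_i)$. The two values differ, at relative order $N^{-3}$. We make no claim about the total variation distance between the joint laws of all the eigenvalues.

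In summary, when every correlation matrix has finitely many distinct eigenvalues, the dressed moments determine two unknown spectra up to trivial changes, but need not determine three. The ambiguities are exactly the non-trivial identities (5) between admissible subgroups. They are absent for almost all spectra. For three matrices they require the degrees $(q,2q,2q)$, and for a common prime degree they occur only at $7,11,13$ and $31$. It remains open which lists of degrees admit an ambiguity when $n\ge4$.

## Appendix 1

We verify that Table 1 realizes (9). Define six rational maps of degree two:

$$
P=\frac{Z(Z-125)}{125Z-13689},\qquad
\varphi_2=\frac{Z(11Z-585)}{5Z-231},\qquad
\varphi_3=\frac{Z(22Z-585)}{5Z-132},
$$

$$
Q=\frac{Z(2Z-25)}{25Z-252},\qquad
\varphi'_2=\frac{Z(11Z-75)}{5Z-33},\qquad
\varphi'_3=\frac{Z(11Z-210)}{25Z-462}.
$$

The functions $F=1+1/M$ for the six rows of the table are, in order,

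$$
Q,\qquad P\circ\varphi_2,\qquad P\circ\varphi_3,\qquad
P,\qquad Q\circ\varphi'_2,\qquad Q\circ\varphi'_3. \tag{13}
$$

To check this, note that for each map $F$ in (13) the function $1/(F-1)$ vanishes at infinity. It is therefore fixed by its poles and residues. The levels must be the roots of $F=1$, and the weights must be the reciprocals of $d\log F/d\log Z$ at those roots.

The roots of $P=1$ are $81,169$, and those of $Q=1$ are $7,18$. The logarithmic derivative equals $2$ at all four. For the inner maps, substitution gives the following values, which reproduce Table 1.

| map | $Z$ | $\varphi(Z)$ | $(d\log\varphi/d\log Z)^{-1}$ |
|---|---|---|---|
| $\varphi_2$ | 27, 39, 63, 91 | 81, 169, 81, 169 | 8/11, 3/11, 3/11, 8/11 |
| $\varphi_3$ | 18, 26, 27, 39 | 81, 169, 81, 169 | 21/22, 1/22, 1/22, 21/22 |
| $\varphi'_2$ | 3, 6, 7, 9 | 7, 18, 7, 18 | 21/22, 3/11, 1/22, 8/11 |
| $\varphi'_3$ | 14, 18, 21, 42 | 7, 18, 7, 18 | 8/11, 1/22, 3/11, 21/22 |

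The critical values of a map $\varphi$ of degree two are the roots of the discriminant of the quadratic equation $\varphi(Z)=v$. In monic form the six discriminants are

$$
\begin{aligned}
\Delta_P&=v^2-1.504384\,v+1, & \Delta_Q&=v^2-1.2256\,v+1,\\
\Delta_2&=v^2-172.56\,v+13689, & \Delta'_2&=v^2-28.08\,v+225,\\
\Delta_3&=v^2-230.64\,v+13689, & \Delta'_3&=v^2-15.7248\,v+70.56.
\end{aligned}
$$

Multiplying out, one finds

$$
(125v-13689)^2\,\Delta_Q(P(v))=\Delta_2\Delta_3,\qquad
(12.5v-126)^2\,\Delta_P(Q(v))=\Delta'_2\Delta'_3.
$$

Thus $P$ sends the critical values of $\varphi_2,\varphi_3$ to those of $Q$, and $Q$ sends the critical values of $\varphi'_2,\varphi'_3$ to those of $P$. The polynomials $\Delta_P$ and $\Delta_Q$ have no common root. It follows that all critical points of the maps (13) are simple. It also follows that the six functions $M$ have just two critical values in the upper half-plane, one from $P$ and one from $Q$.

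Let $s$ and $t$ be the corresponding permutations. They are involutions. Their product is a full cycle on each fibre, and the fibres have sizes $2$ and $4$, so it has order four. Hence $G$ is dihedral of order eight.

The subgroup $H'_1$ has index two and contains $t$, so $H'_1=V_t$. Likewise $H_1=V_s$. By (13), $H_2$ and $H_3$ are subgroups of $V_t$ of order two. Neither contains $\zeta=\sigma^2$, which has no fixed point on a fibre of size four. They are different because the spectra of $\mathbf C_2$ and $\mathbf C_3$ are not proportional. So they are $\langle t\rangle$ and $\langle t\zeta\rangle$. In the same way, $H'_2$ and $H'_3$ are $\langle s\rangle$ and $\langle s\zeta\rangle$.

Identity (5) is therefore (9). The products of the means agree, so Theorem 2 shows that the triples are isospectral. ∎

## Appendix 2

*Proof of Theorem 3(c).* We use Scorza's theorem [14]: if a group is the union of three proper subgroups, then each has index two, any two of them meet in the intersection of all three, and the quotient by this intersection is the Klein four-group.

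Suppose two triples are non-trivially isospectral. No $H_i$ equals any $H'_j$, since otherwise we could cancel them and apply part (b). Let $\chi$ be the common value of the two sides of (5), and put

$$
H_0=\{\chi=3\}=H_1\cap H_2\cap H_3=H'_1\cap H'_2\cap H'_3.
$$

Call one of the six subgroups *large* if it is contained in no member of the opposite triple. One that is maximal under inclusion is large.

Suppose $H'_1$ is large. It is the union of its three proper subgroups $H'_1\cap H_i$. By Scorza's theorem, $H'_1/H_0$ is a Klein group, each $H_i$ contains exactly one of its three non-trivial cosets, and $\chi=1$ on these cosets. This has two consequences:

1. $H'_1\cap H'_j=H_0$ for $j=2,3$.
2. No $H_i$ lies in $H'_2$ or $H'_3$. So each $H_i$ is either large, or lies in $H'_1$ and has order $2|H_0|$.

The same reasoning applies to every large subgroup, and each of them has order $4|H_0|$. By part (a) the two triples have the same list of orders. Hence both contain large subgroups, and equally many.

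This number is not two. Otherwise the remaining $H_i$ would lie in both large primed subgroups by statement 2, and hence in $H_0$ by statement 1.

Suppose the number is three. Then $H_0$ is normal in the group $L$ generated by all six subgroups. Let $e_{ij}$ be the non-trivial element of $(H_i\cap H'_j)/H_0$. Each row and each column of the array $(e_{ij})$ consists of the three involutions of a Klein group. Therefore

$$
e_{11}e_{12}e_{21}e_{22}=e_{13}e_{23}=e_{33}=e_{31}e_{32}=e_{11}e_{21}e_{12}e_{22},
$$

so $e_{12}$ and $e_{21}$ commute. Permuting rows and columns shows that all the $e_{ij}$ commute. Thus $L/H_0$ is an elementary abelian $2$-group.

By (4), $G=\langle\sigma\rangle H_1$, and so $L=(L\cap\langle\sigma\rangle)H_1$. Hence $L/H_1$ is cyclic. But it contains a copy of the Klein group $H_2/H_0$, because $H_1\cap H_2=H_0$. This is a contradiction.

So exactly one subgroup on each side is large, say $H_1$ and $H'_1$. The indices are then $(q,2q,2q)$, and $q\ge2$ because $H_1\ne H'_1$.

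Finally, the first triple determines the second. The group $H'_1$ is generated by $H_2$ and $H_3$. The groups $H'_2,H'_3$ are the two subgroups strictly between $H_0$ and $H_1$ other than $H_1\cap H'_1$. Given two non-trivial alternatives to one triple, form $G$ from all nine spectra. The alternatives then have the same subgroups, so they differ trivially. ∎

*Proof of Theorem 4.* Suppose (5) holds. By Theorem 3(a) the two sides have the same degrees. Spectra of degree one have $H=G$ and can be cancelled.

(a) For fixed $g$, the function $j\mapsto1_{H_i}(\sigma^jg)$ is the indicator of one residue class modulo $p_i$, by (4). Let $p$ be the largest degree, attained by $H_1$ and $H'_1$. Functions of smaller period have zero Fourier coefficient at frequency $1/p$, while for a class modulo $p$ this coefficient determines the class. So (5) forces the classes for $H_1$ and $H'_1$ to agree for every $g$. Taking $j=0$ gives $H_1=H'_1$. Cancel these and repeat.

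(b) The elements acting trivially on the unprimed fibres form a normal subgroup. By (5) it lies in every $H'_j$, so it also acts trivially on the primed fibres. Thus $G$ acts faithfully on the unprimed fibres. There each $g_l$ is a transposition or the identity, and each fibre is an orbit. Hence $G=\prod_iS_{p_i}$.

Let $\pi_H$ be the permutation character of $G/H$. Then $\pi_{H_i}=1+\psi_i$, where the $\psi_i$ are distinct irreducible characters. Averaging $1_H$ over conjugation gives $\pi_H/[G:H]$. So (5) implies that each $\pi_{H'_j}$ is $1$ plus a sum of characters $\psi_i$, and that every $\psi_i$ occurs. Since $\pi_{H'_j}(\sigma)=0$ and $\psi_i(\sigma)=-1$, each sum has exactly one term. After renumbering, $\pi_{H'_i}=\pi_{H_i}$.

The scalar product of these two characters is $2$, so $H'_i$ has two orbits on the $i$-th unprimed fibre. If their sizes are $a$ and $p_i-a$, the index of $H'_i$ is at least $\binom{p_i}{a}$. The index equals $p_i$, so $H'_i$ is the stabilizer of a point of that fibre.

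For $p_i=2$ this gives $H'_i=H_i$. For $p_i\ge3$, take an element which fixes only $\infty$ in the $i$-th fibre and has no fixed point in the other unprimed fibres. The left side of (5) equals one at this element. It must then belong to $H'_i$, and so $H'_i=H_i$.

Distinctness of the critical values is the non-vanishing of a discriminant, which is a polynomial in the levels and weights. This polynomial is not identically zero on the parameter space: apply the Lemma to $\prod_iS_{p_i}$, generated by its adjacent transpositions. The condition therefore holds almost everywhere.

(c) We use the following result [15–17]. Let $f,h$ be complex polynomials of degree at least two, indecomposable under composition, such that $f(X)-h(Y)$ is reducible. Then either $h(Y)=f(aY+b)$ for some $a,b$, or $\deg f=\deg h\in\{7,11,13,15,21,31\}$. Each of these degrees occurs for a pair that is not so related. Such pairs are called Davenport pairs. Polynomials of prime degree are automatically indecomposable.

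By the Riemann existence theorem, an admissible subgroup $H$ defines a covering of the sphere with branch cycles $g_1,\dots,g_k$ at finite points and $\sigma^{-1}$ at infinity. By (4) it has genus zero and is totally ramified at infinity, so it is a polynomial $f_H$. The irreducible factors of $f_H(X)-f_K(Y)$ correspond to the orbits of $G$ on $G/H\times G/K$. The two polynomials differ by a linear substitution exactly when $H$ and $K$ are conjugate.

Put $e_H=1_H-1/[G:H]$. For the uniform measure on $G$,

$$
(e_H,e_K)=\frac1{[G:H\cap K]}-\frac1{[G:H][G:K]}. \tag{14}
$$

This vanishes when $G$ is transitive on $G/H\times G/K$. That is the case when the indices are different primes. By the quoted result, it is also the case when $H$ and $K$ are non-conjugate and have the same prime index outside $\{7,11,13,31\}$.

Consider next a single conjugacy class of prime index $p$. If $H$ is normal, the class contributes one non-zero function. Otherwise we use Burnside's theorem [18]: a transitive group of prime degree is either doubly transitive or a group of affine maps of $\mathbb Z_p$. In both cases $[H:H\cap K]$ has the same value $d$ for all conjugates $K\ne H$, and $1<d<p$. By (14), the Gram matrix of the class is

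$$
\frac1p\Bigl(1-\frac1d\Bigr)\mathbf 1+\frac1p\Bigl(\frac1d-\frac1p\Bigr)\mathbf J,
$$

where all entries of $\mathbf J$ equal one. This matrix is positive definite.

The functions $e_H$ of the distinct subgroups in (5) are thus linearly independent. Since (5) implies $\sum_ie_{H_i}=\sum_ie_{H'_i}$, the two lists of subgroups coincide.

For the converse, take a Davenport pair $f,h$ of degree $p\in\{7,11,13,31\}$. Let $G$ be its joint monodromy group, generated by standard loops around the finite critical values. It acts on two fibres $\Omega,\Omega'$ of size $p$. All point stabilizers are admissible. No stabilizer from $\Omega$ equals one from $\Omega'$, because $f$ and $h$ are not linearly related.

Reducibility gives an orbit which is a proper subset of $\Omega\times\Omega'$. Its indicator matrix intertwines the two permutation representations. Label both fibres by $\mathbb Z_p$ so that $\sigma$ is the unit shift. The matrix is then circulant. Its eigenvalues are its row sum and sums of non-empty proper subsets of the $p$-th roots of unity. None of these vanishes, since the $p$-th cyclotomic polynomial is irreducible.

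The two representations are therefore equivalent, and each $g$ has equally many fixed points in $\Omega$ and $\Omega'$. This is (5) for the $p$ point stabilizers on each side. The Lemma and Theorem 2 give the required spectra. ∎

## Appendix 3

We prove (11) and (12). Explicit covariances for products of complex matrices were obtained by Gorin and Sun [19]. The argument below covers both values of $\beta$ by reduction to the theorem of Bai and Silverstein [20]. We say that a Gaussian series has *type* $\Gamma$ if it satisfies (11). Types add under independent sums. Convergence always refers to finitely many coefficients.

*Step 1.* By Wick's theorem and Euler's formula, a joint cumulant of $j$ traces of powers of $\mathbf c$ equals $N^{2-j}$ times a polynomial in $1/N$ and the moments $M_{ik}$. Hence $\xi$ has a Gaussian limit $\xi_0$. Each coefficient of its mean and covariance is a universal polynomial in finitely many $M_{ik}$ and the $1/M_{i1}$. The same is true of (12). It therefore suffices to verify the formulas for a set of moment values that is dense in an open set.

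*Step 2.* Let the $\mathbf C_i$ be random, independent of each other and of the $\mathbf Y_i$. Suppose their own series $\xi_i$, defined as in (10), have Gaussian limits.

Put $\Phi(Z)=-\sum_kM_k/(kZ^k)$, so that $Z\,d\Phi/dZ=M$. Varying the moments in $M(Z(x))=x$ at fixed $x$ gives

$$
\delta\log Z(x)=-\frac{d}{dx}\bigl[(\delta\Phi)(Z(x))\bigr].
$$

By (3), $\delta\log z=\sum_i\delta\log Z_i$. All the series $\xi$ vanish at $x=0$. So the fluctuations of the moments of the $\mathbf C_i$ contribute $\sum_i\xi_i$ to $\xi$, up to terms tending to zero in probability. Applying Step 1 conditionally on the $\mathbf C_i$, we find that the limit of $\xi$ is the independent sum $\xi_0+\sum_i\xi_i$.

*Step 3.* Consider an ordinary Gaussian sample covariance matrix with ratio $\rho=N/T$. Suppose that its population matrix has bounded norm and a convergent spectral distribution, with inverse generating function $Z(x)$. Then $z=(1+\rho x)Z$.

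For polynomial statistics, the theorem of [20] states that $\xi$, centred using the actual population moments, has a Gaussian limit of type

$$
\log\frac{Z(x)-Z(y)}{z(x)-z(y)}=\log\frac{D[Z]}{D[z]}.
$$

This form follows from the mean and covariance in [20] by writing the companion Stieltjes transform as $-1/Z$ and integrating in the spectral variables from infinity.

Now take independent white Wishart matrices $\mathbf W_j$ with rational ratios $\rho_j$, and let $N$ run through suitable multiples. Put $\mathbf B=\sqrt b\,\mathbf W_1^{1/2}\cdots\mathbf W_l^{1/2}$. Appending one factor to $\mathbf B$ replaces $\mathbf B\mathbf B^\dagger$ by a sample covariance matrix with population $\mathbf B\mathbf B^\dagger$. The argument of Step 2 applies at each stage, and the types telescope. Thus $\mathbf B\mathbf B^\dagger$ has

$$
Z(x)=b\,\frac{1+x}{x}\prod_{j=1}^l(1+\rho_jx)
\qquad\text{and type}\qquad-\log\frac{D[Z]}{b}. \tag{15}
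$$

*Step 4.* Take $\mathbf C_i=\mathbf B_i\mathbf B_i^\dagger$, with independent $\mathbf B_i$ of this form. By the rotational invariance of the $\mathbf Y_i$, we may replace $\mathbf C_i^{1/2}$ by $\mathbf B_i$ in (1). Step 3 then applies to $\mathbf c$ itself, each $\mathbf Y_i$ being a stage with $\rho=1$. So $\mathbf c$ has type $-\log(D[z]/m_1)$, while $\mathbf C_i$ has type $-\log(D[Z_i]/M_{i1})$.

Subtracting means and covariances as in Step 2, and using $m_1=\prod_iM_{i1}$, shows that $\xi_0$ has type (12) for these limiting moments.

The first $l+1$ moments are in triangular bijection with the first $l+1$ coefficients of $xZ(x)$. As $b$ and distinct $\rho_1,\dots,\rho_l$ vary in (15), these coefficients fill an open set, and rational $\rho_j$ give a dense subset of it. Since $l$ is arbitrary, Step 1 completes the proof. ∎
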